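\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Om}{\Omega}
\newcommand{\br}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator*{\Minimize}{Minimize}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lem}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[teo]{Remark}

\begin{document}

\title{The Complexity of B-Stationarity for Convex Problems\\ with Partitioned Cardinality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a problem with partitioned cardinality constraints, a smooth function of $n$ variables is
minimized on a box, and each of $r$ disjoint blocks of variables has a limit on its number of
non-null entries. Methods with B-stationary limit points are known, but the work needed to reach
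such a point is not. We determine it for convex objective functions, whose B-stationary points
are their local minimizers. With one block, $n^2$ convex bound-constrained subproblems suffice.
With two blocks, the task is PLS-complete for strongly convex quadratics and requires
$2^{\Omega(n)}$ calls in the oracle model. For any $r$, a variant of the Telescopic Method of
Birgin and Mart\'{\i}nez stops at an exact B-stationary point after $(n\kappa)^{O(r)}$ swaps, where
$\kappa$ is the condition number. The order of the exponent is optimal: if $r \geq 2$ and
$\kappa$ is at least a fixed power of $r$, every randomized algorithm needs $\kappa^{\Omega(r)}$
oracle calls, already in dimension $O(r^2 \ln \kappa)$.
\end{abstract}

\section{Introduction} \label{intro}

This paper deals with problems of the form
\begin{equation} \label{pcc}
\Minimize f(x) \mbox{ subject to } a \leq x \leq b \mbox{ and }
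\|x_{G_\nu}\|_0 \leq p_\nu, \quad \nu = 1, \ldots, r.
\end{equation}
Here $G_0, G_1, \ldots, G_r$ is a partition of $\{1, \ldots, n\}$ into blocks, $\|\cdot\|_0$
counts non-null entries, and $1 \leq p_\nu < \#G_\nu$. The block $G_0$, which may be empty, has no
cardinality constraint. Birgin and Mart\'{\i}nez \cite{bm} call~(\ref{pcc}) a problem with
\emph{partitioned cardinality constraints} (PCC). The number $r$ distinguishes some familiar cases:
\begin{itemize}
\item $r = 0$ gives bound-constrained minimization, and $r = 1$ gives the usual sparse
  optimization problem with bounds.
\item Small values $r \geq 2$ occur in the applications of \cite{bm}. For example, fitting a
  quartic with few monomials of each degree is a least squares problem with $r = 3$.
\item Blocks of two non-negative variables with $p_\nu = 1$ are complementarity constraints.
\end{itemize}

\paragraph{Motivation.}
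Since global minimization is NP-hard, methods for~(\ref{pcc}) aim at \emph{B-stationary} points,
at which no tangent direction of the feasible set is a descent direction. The Telescopic Method
\cite{bm} obtains them in the limit by swapping one variable at a time. Its theory does not bound
the number of swaps, although few were needed in the reported experiments. It is natural to ask
whether B-stationarity is really cheap, and whether the partition makes it more expensive.

For nonconvex quadratics, stationarity is already hard when $r = 0$ \cite{fghs}. To isolate the
effect of the cardinality constraints, we take $f$ convex. Minimizing on a given support is then
easy, and so is checking a candidate point. The only possible difficulty is to find a suitable
support.

\paragraph{Contributions.}
Let $\kappa$ be the condition number of $f$.
(i) With two constrained blocks, computing a B-stationary point of a strongly convex quadratic is
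PLS-complete, that is, as hard as an arbitrary local search problem (Theorem~\ref{teopls}). With
one block, a short argument gives a polynomial algorithm (Theorem~\ref{teoone}). So the hardness
begins exactly when the cardinality constraint is partitioned.
(ii) We add to the Telescopic Method a rule that freezes blocks that can no longer lose a non-null
entry. The resulting method stops at an exact B-stationary point after at most
$6n^2\kappa(2n\kappa^2)^{r-1}\ln(n\kappa)$ minimizations on faces (Theorem~\ref{teoupper}). This
bound involves no tolerance, no initial gap and no nondegeneracy condition.
(iii) For $r \geq 2$ and $\kappa \geq r^C$, with $C$ an absolute constant, every randomized
algorithm needs $\kappa^{r/500}$ oracle calls (Theorem~\ref{teooracle}). This holds even if a call
minimizes $f$ exactly on a support of any size, and it rests on no complexity hypothesis.
By (ii) and (iii), the oracle complexity in this range is $\kappa^{\Theta(r)}$ for problems with
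$n \leq \kappa$.

\paragraph{Related work on methods.}
Swaps for a single cardinality constraint were studied by Beck and Eldar \cite{be13} and by
Lapucci, Levato, Rinaldi and Sciandrone \cite{llrs23}. B-stationarity of limit points was proved
for bound-constrained complementarity problems by Kirches, Larson, Leyffer and Manns \cite{kllm},
and for the projected gradient method on closed sets by Olikier and Waldspurger \cite{ow25}.
Additional constraints are handled in \cite{bmal,hlzz26,nl26}. These results give convergence in
the limit, or finite termination because there are finitely many supports. We know of no earlier
bound on the number of supports that is polynomial for fixed $r$ and arbitrary fixed $\kappa$.

\paragraph{Related work on complexity.}
The class PLS was introduced by Johnson, Papadimitriou and Yannakakis \cite{jpy}. For nonconvex
quadratic programs, finding a local minimizer on a polytope is NP-hard \cite{az22}, finding a KKT
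point on a box is complete for $\mathrm{PPAD} \cap \mathrm{PLS}$ \cite{fghs}, and the complexity
changes between one and two negative eigenvalues \cite{landscape}. In those works the hardness
comes from negative curvature, which is absent here. The condition number also governs the extra
sparsity needed to match the \emph{global} minimum with one block \cite{as21,lmw26,lb20}. That is a
different question, since we keep the limits $p_\nu$ and ask only for a local minimizer.

\paragraph{Origin of the techniques.}
Backward elimination is classical in subset selection; see \cite{cb00}. Settling large scales
before small ones recalls \cite{cfgs}, and the counting in Theorem~\ref{teoupper} is in the spirit
of Tardos \cite{tardos}. Two alternating copies of a solution and rapidly decreasing weights are
standard in PLS reductions \cite{krentel,sy91}. Encoding circuits by linear inequalities goes back
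at least to Valiant \cite{valiant}, and hiding a path from an oracle algorithm to Aldous
\cite{aldous}. The new ingredient of our lower bounds is a pair of blocks that share a single
vacancy and pass it back and forth.

\medskip
Section~\ref{probl} fixes the assumptions and the computational models. Sections~\ref{one}
and~\ref{algo} contain the two algorithms. Section~\ref{simul} shows how pairs of blocks simulate
local search, and Section~\ref{lower} derives both lower bounds from this simulation. Final
remarks are in Section~\ref{concl}.

\paragraph{Notation.}
We write $\partial_i f$ for the $i$-th partial derivative, $e^i$ for the $i$-th canonical vector,
$[t]_+ = \max\{t, 0\}$, and $P_{[\alpha,\beta]}$ for the projection onto an interval. A norm
without a subscript is Euclidean.

\section{The problem and the computational models} \label{probl}

This section collects the assumptions, recalls the characterization of B-stationarity, and
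specifies how work is measured.

Let $\B = [a,b]$ and let $\Om$ be the feasible set of~(\ref{pcc}). For
$S \subseteq G_1 \cup \cdots \cup G_r$, define
\[
\B_S = \{ x \in \B \mid x_i = 0 \mbox{ for all } i \notin S \cup G_0 \}
\quad \mbox{and} \quad f^*(S) = \min_{x \in \B_S} f(x).
\]
A set $I$ with $\#(I \cap G_\nu) = p_\nu$ for $\nu = 1, \ldots, r$ is a \emph{face index}, and
$\B_I$ is a \emph{face}. The union of the faces is $\Om$.

\begin{assump} \label{aconv}
The bounds, possibly infinite, satisfy $a \leq b$. For $i \notin G_0$, we have
$a_i \leq 0 \leq b_i$ and $a_i < b_i$. The function $f$ is convex and continuously differentiable,
and it attains its minimum on every $\B_S$.
\end{assump}

Assumption~\ref{aconv} holds throughout. The next one is used only where indicated.

\begin{assump} \label{acond}
There are known constants $0 < \mu \leq L$ such that, for all $x, y \in \B$,
\[
\frac{\mu}{2}\|y-x\|^2 \leq f(y) - f(x) - \nabla f(x)^T(y-x) \leq \frac{L}{2}\|y-x\|^2.
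\]
The condition number is $\kappa = L/\mu$.
\end{assump}

\paragraph{B-stationarity.}
A point $x \in \Om$ is B-stationary if $\nabla f(x)^T d \geq 0$ for every $d$ in the tangent cone
of $\Om$ at $x$. Equivalently, $x$ minimizes $f$ on each face that contains it. Thus the
B-stationary points are the local minimizers (cf.\ \cite[Proposition~1]{hlzz26}). Let
$g_i(x) = P_{[a_i,b_i]}(x_i - \partial_i f(x)) - x_i$. We say that $G_\nu$, $\nu \geq 1$, is
\emph{full} at $x$ if $\|x_{G_\nu}\|_0 = p_\nu$.

\begin{prop}[{\cite[Proposition~2.3]{bm}}] \label{bstat}
A point $x \in \Om$ is B-stationary if and only if $g_i(x) = 0$ whenever $i \in G_0$, or
$x_i \neq 0$, or $i$ belongs to a constrained block that is not full.
\end{prop}

\paragraph{The oracle model.}
The set $\Om$ is known and $f$ is not. An \emph{oracle call} is either an evaluation of $f$ and
$\nabla f$ at a point of $\B$, or a \emph{box solve}, which returns $f^*(S)$ and a minimizer on
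$\B_S$. The set $S$ is arbitrary; it need not be a face index.

\paragraph{The Turing model.}
Here $f$ is quadratic and the data are rational, so a box solve takes polynomial time \cite{ktk}.
A \emph{local search instance} consists of a cost $c: \{0,1\}^m \to \{0,1,2,\ldots\}$ and a
successor map $\sigma: \{0,1\}^m \to \{0,1\}^m$. A \emph{sink} is a string $s$ with
$c(\sigma(s)) \geq c(s)$. The class PLS consists of the search problems that reduce in polynomial
time to finding a sink when $c$ and $\sigma$ are given by Boolean circuits \cite{jpy}.

\section{One constrained block} \label{one}

This section shows that, for $r = 1$, backward elimination finds a B-stationary point whatever the
conditioning of $f$.

\bigskip
\noindent
{\bf Algorithm \ref{one}.1 (Backward elimination)} Set $S \leftarrow G_1$.

\noindent
{\bf Step 1.} If $\#S = p_1$, stop and return a minimizer of $f$ on $\B_S$.

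\noindent
{\bf Step 2.} Remove from $S$ an index $i$ that minimizes $f^*(S \setminus \{i\})$, and go to Step~1.

\bigskip
Call $S$ \emph{irreducible} if $f^*(S \setminus \{i\}) > f^*(S)$ for all $i \in S$.

\begin{lem} \label{lemirr}
If $S$ is irreducible and $i$ is chosen as in Step~2, then $S \setminus \{i\}$ is irreducible.
\end{lem}

\begin{proof}
Otherwise, $f^*(S \setminus \{i,j\}) = f^*(S \setminus \{i\}) \leq f^*(S \setminus \{j\})$ for
some $j \in S \setminus \{i\}$. A minimizer $x$ on $\B_{S \setminus \{i,j\}}$ is then a minimizer
on both $\B_{S \setminus \{i\}}$ and $\B_{S \setminus \{j\}}$. Hence $g_k(x) = 0$ for all
$k \in S \cup G_0$ and, by convexity, $x$ is a minimizer on $\B_S$. So
$f^*(S) = f^*(S \setminus \{i\})$, a contradiction.
\end{proof}

\begin{teo} \label{teoone}
If $r = 1$, Algorithm~\ref{one}.1 returns a B-stationary point after at most $n^2$ box solves.
For quadratic $f$, it runs in polynomial time.
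\end{teo}

\begin{proof}
Step~2 preserves $f^*(S)$ while $S$ is reducible, and it preserves irreducibility by
Lemma~\ref{lemirr}. So the final set either satisfies $f^*(S) = f^*(G_1)$ or is irreducible. In the
first case, the output minimizes $f$ on $\B$. In the second, it has $p_1$ non-null entries in
$G_1$, and Proposition~\ref{bstat} applies. There are fewer than $n$ iterations, each with at most
$n$ box solves.
\end{proof}

\section{A Telescopic Method with frozen blocks} \label{algo}

This section presents a method for arbitrary $r \geq 1$ and bounds its number of swaps, under
Assumption~\ref{acond}.

Let $x$ minimize $f$ on a face $\B_I$. For $j \notin I \cup G_0$ and $i \in I$, define the
\emph{gain} and the \emph{loss}
\[
\gamma_j = \max_{t \in [a_j,b_j]} \Big\{ -\partial_j f(x)\, t - \frac{L}{2} t^2 \Big\}
\quad \mbox{and} \quad
\lambda_i = -\partial_i f(x)\, x_i + \frac{L}{2} x_i^2 .
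\]
Then $\gamma_j \geq 0$, with equality if and only if $g_j(x) = 0$. Also,
$-\partial_i f(x)\,x_i \geq 0$, because $0 \in [a_i,b_i]$.

\begin{lem} \label{lemgain}
(a) If $i \in I$ and $j \notin I$ are in the same block, then
$f^*((I \setminus \{i\}) \cup \{j\}) \leq f(x) + \lambda_i - \gamma_j$.

\noindent
(b) If $J$ is disjoint from $I \cup G_0$ and $y \in \B_{I \cup J}$, then
\[
f(y) \geq f(x) + \frac{1}{\kappa} \sum_{i \in I,\; y_i = 0} \lambda_i - \kappa \sum_{j \in J} \gamma_j .
\]
\end{lem}

\begin{proof}
For (a), apply the upper bound of Assumption~\ref{acond} to $x - x_i e^i + t e^j$, where $t$
attains $\gamma_j$. For (b), the lower bound gives
\[
f(y) - f(x) \geq \sum_{i=1}^n \Big[ \partial_i f(x)(y_i - x_i) + \frac{\mu}{2}(y_i - x_i)^2 \Big].
\]
The terms with $i \in I \cup G_0$ are non-negative. Those with $i \in I$ and $y_i = 0$ are at
least $\lambda_i/\kappa$. For $j \in J$, put $t = y_j/\kappa \in [a_j,b_j]$. The $j$-th term
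equals $\kappa(\partial_j f(x)\,t + Lt^2/2) \geq -\kappa\gamma_j$. The other terms vanish.
\end{proof}

\bigskip
\noindent
{\bf Algorithm \ref{algo}.1 (Telescopic Method with frozen blocks)}

\noindent
Let a face index $I$ be given. Set $U \leftarrow \{1, \ldots, r\}$ (the unfrozen blocks) and
$\rho = 2n\kappa^2$.

\medskip
\noindent
{\bf Step 1 (Face).} Compute the minimizer $x$ of $f$ on $\B_I$, and $\nabla f(x)$.

\medskip
\noindent
{\bf Step 2 (Stopping test).} For $\nu \in U$, let $\gamma(\nu)$ be the largest gain and
$\lambda(\nu)$ the smallest loss in $G_\nu$. If $\gamma(\nu) = 0$ for all $\nu \in U$ (in
particular, if $U = \emptyset$), stop and return $x$.

\medskip
\noindent
{\bf Step 3 (Leading blocks).} Order $U = \{\nu_1, \ldots, \nu_u\}$ so that
$\gamma(\nu_1) \geq \cdots \geq \gamma(\nu_u)$, and put $\gamma(\nu_{u+1}) = 0$. Let $k$ be the
smallest index with $\gamma(\nu_k) > \rho\,\gamma(\nu_{k+1})$. The \emph{leading} blocks are
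$\nu_1, \ldots, \nu_k$.

\medskip
\noindent
{\bf Step 4 (Swap or freeze).} If a leading block $\nu$ satisfies
$\lambda(\nu) \leq \gamma(\nu)/2$, replace in $I$ an index that attains $\lambda(\nu)$ by one that
attains $\gamma(\nu)$, and go to Step~1. Otherwise, remove all the leading blocks from $U$ and go
to Step~2.

\begin{teo} \label{teoupper}
Algorithm~\ref{algo}.1 stops at a B-stationary point, and it executes Step~1 at most
$6n^2\kappa(2n\kappa^2)^{r-1}\ln(n\kappa)$ times.
\end{teo}

\begin{proof}
At any moment, let $J$ be the set of indices of the unfrozen blocks that are not in $I$. By
Lemma~\ref{lemgain}(a), a swap decreases $f$ by at least $\gamma(\nu_k)/2 > 0$.

\emph{The output is B-stationary.} Suppose that some blocks have just been frozen at $x$, and let
$i \in I$ belong to one of them. Then
\[
\lambda_i > \gamma(\nu_k)/2 > n\kappa^2\gamma(\nu_{k+1}) \geq \kappa^2 \sum_{j \in J} \gamma_j .
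\]
The output $y$ lies in the present box $\B_{I \cup J}$ and satisfies $f(y) \leq f(x)$. So
$y_i \neq 0$ by Lemma~\ref{lemgain}(b). Thus all frozen blocks are full at $y$. In the other
blocks, all gains vanish at termination. Proposition~\ref{bstat} applies.

\emph{Number of swaps.} Consider a stage during which $U$ is fixed, with $\#U = u$. The set
$I \cup J$ does not change during the stage. Let $x^*$ minimize $f$ on $\B_{I \cup J}$, and let
$\Delta = f(x) - f(x^*)$. Lemma~\ref{lemgain}(b) gives $\Delta \leq n\kappa\gamma(\nu_1)$, and
Step~3 gives $\gamma(\nu_k) \geq \gamma(\nu_1)/\rho^{u-1}$. Therefore each swap multiplies
$\Delta$ by at most $1 - 1/(2n\kappa\rho^{u-1})$.

For $i$ in an unfrozen block, let $\omega_i = -\partial_i f(x^*)\,x_i^* + \mu (x_i^*)^2/2$. Both
summands are non-negative, and $\omega_i$ is fixed during the stage. We have
\[
\sum_{j \in J} \omega_j \leq \Delta \leq \kappa \sum_{j \in J} \omega_j .
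\]
The first inequality is the lower bound of Assumption~\ref{acond} at $x^*$, since $x_j = 0$ for
$j \in J$. The second is the upper bound at $x^*$, applied to the point of $\B_I$ obtained by
setting $x^*_j$ to zero for $j \in J$. Hence, before each swap, $\Delta$ lies in one of at most $n$
fixed intervals $[\omega_i, n\kappa\omega_i]$ with $\omega_i > 0$. Each interval accounts for at
most $1 + 2n\kappa\rho^{u-1}\ln(n\kappa)$ swaps.

Summing over the intervals and over $u \leq r$, we find that Step~1 is executed at most
$1 + nr + 4n^2\kappa\rho^{r-1}\ln(n\kappa)$ times. Since $2 \leq 2r \leq n$, the stated bound follows.
\end{proof}

\begin{rem}
For quadratic $f$, fixed $r$ and polynomially bounded $\kappa$, the method runs in polynomial
time. Step~4 may remove a variable of large absolute value, as does the choice $\delta = +\infty$
that performed best in \cite{bm}. Here these tests have a theoretical role: their failure gives
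the lower bound on the losses that makes freezing safe.
\end{rem}

\section{Simulation of local search by pairs of blocks} \label{simul}

This section builds a convex PCC problem whose B-stationary points encode sinks of a given local
search instance (Theorem~\ref{teosim}). We fix integers $K \geq 2$ and $H \geq 1$, and an instance
$(c,\sigma)$ with costs in $\{0, \ldots, K^H - 1\}$. The problem will have $H$ \emph{levels} of two
blocks each.

The idea is as follows. In a full block, Proposition~\ref{bstat} imposes nothing on the null
variables, so the block can store a binary string even though $f$ is convex. A block with a vacancy
can change its string one bit at a time. The danger is that a variable with a negative derivative
moves by a tiny amount, fills the vacancy, and creates a spurious B-stationary point. We let the
two blocks of a level share one vacancy. The objective is designed so that any variable that fills
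the vacancy drives another variable to zero.

\paragraph{Dividing the cost among the levels.}
Each level is responsible for one digit of the cost in base $K$. Let
$c_h(s) = \lfloor c(s)/K^{H-h} \rfloor$, so that $c_0 = 0$ and $c_H = c$. Given strings
$s_1, \ldots, s_H$, put $s_{H+1} = \sigma(s_H)$. For $h = 1, \ldots, H$, define
\[
\tilde c_h(s) = P_{[-1,K]}\big( c_h(s) - K c_{h-1}(s_{h-1}) \big).
\]
Let the \emph{target} $\hat s_h$ be whichever of $s_{h-1}$ and $s_{h+1}$ has the smaller cost $c$,
the latter in case of a tie. References to level $0$ are to be omitted everywhere; thus
$\tilde c_1 = c_1$ and $\hat s_1 = s_2$.

\begin{lem} \label{lemdigits}
If $\tilde c_h(s_h) \leq \tilde c_h(\hat s_h)$ for $h = 1, \ldots, H$, then $s_H$ is a sink.
\end{lem}

\begin{proof}
Since $\tilde c_h(s)$ is a non-decreasing function of $c(s)$, we have
$\tilde c_h(s_h) \leq \tilde c_h(s_{h \pm 1})$. We prove by induction that
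$c_{h-1}(s_h) = c_{h-1}(s_{h-1})$, which is trivial for $h = 1$. If this holds for $h$, then
$0 \leq \tilde c_h(s_h) \leq K-1$, and so
\begin{equation} \label{digit}
c_h(s_{h+1}) \geq c_h(s_h).
\end{equation}
If $h < H$, then $\tilde c_{h+1}(s_{h+1}) \leq \tilde c_{h+1}(s_h) \leq K-1$, which gives the
reverse inequality and completes the induction. For $h = H$, (\ref{digit}) says that $s_H$ is a sink.
\end{proof}

\paragraph{The feasible set.}
A \emph{switch} $\xi$ is a pair of variables $(\xi, \bar\xi)$. Each level has $4m+2$ switches:
four \emph{banks} $u^0, u^1, v^0, v^1$ of $m$ switches each, a \emph{pointer} $\pi$, and one more
switch $\tau$. We write $u = (u^0,u^1)$ and $v = (v^0,v^1)$, and omit the index of the level. The
two blocks of a level are:
\begin{itemize}
\item $X$, with the variables $u, \bar u, \pi, \bar\pi, \bar\tau$ and the limit $2m+2$;
\item $Y$, with the variables $v, \bar v, \tau$ and the limit $2m+1$.
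\end{itemize}
The limit of each block equals the number of switches that it meets. The vector of all
$n = H(8m+4)$ variables is denoted by $z$. With $\zeta = 1/(100(8m+4))$, the box is
$[0, 1+\zeta/2]^n$. Our estimates will hold on the larger cube $Q = [-\zeta, 1+\zeta]^n$.

When $\pi$ and $v^\pi$ of level $h$ are binary, the \emph{state} of the level is defined, and it is
$s_h = v^\pi$. The pointer and the switches of $v^\pi$ are called \emph{public}. Let $W = 2K+5$ and
\[
C_\beta(s) = 2\tilde c_h(s) + \beta + 4 \in [2, W], \quad \beta \in \{0,1\}.
\]

A level is \emph{at a vertex} if each of its switches has $\xi \in \{0,1\}$ and $\bar\xi = 1-\xi$.
If $\tau = 0$ there, then $X$ is full and $Y$ is not, and we call $\tau$ and the switches of $v$
\emph{movable}. If $\tau = 1$, then $Y$ is full and $X$ is not, and the movable switches are
$\tau$, $\pi$ and those of $u$. In both cases, the null variable of a movable switch lies in the
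block that is not full.

At a vertex, let $k_\beta$ be the Hamming distance between $u^\beta$ and $v^\beta$. Each switch
has a \emph{preferred value}:
\begin{itemize}
\item $v^\pi$ prefers $u^\pi$, and $v^{1-\pi}$ prefers the target $\hat s_h$;
\item $u$ prefers $v$;
\item $\pi$ prefers the $\beta$ that minimizes $C_\beta(v^\beta) + W k_\beta$;
\item $\tau$ prefers $\hat\tau = 0$ if $u$ and $\pi$ have their preferred values, and
  $\hat\tau = 1$ otherwise.
\end{itemize}
The two numbers compared for $\pi$ differ by at least $1$, because $C_1(v^1) - C_0(v^0)$ is odd and
has absolute value less than $W$. The preferred value of a switch does not depend on its own value.

\paragraph{Brackets.}
The objective contains affine functions whose coefficients depend on bits \emph{read} from some
switches. To read a state $s_k$ means to read the pointer of level $k$ and then the bank $v^\pi$
of that level. An \emph{outcome} $O$ lists the switches that are read, together with binary values
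for them. Suppose that each outcome $O$ has an affine function $\ell_O$ of switches of level $h$
that it does not read. We denote by $\br{\ell}$ a function with the following properties. Two
constructions are given in Section~\ref{lower}.

\begin{assump} \label{abr}
(a) $\br{\ell}$ is convex and Lipschitz continuous on $Q$. It depends only on the unbarred
variables that occur in some $O$ or $\ell_O$.
(b) $\br{\ell} = \ell_O$ at the points of $Q$ that agree with $O$.
(c) If $\br{\ell}$ reads the state of a level $k \neq h$ whose pointer $\pi$ is binary, it does not
depend on the bank $v^{1-\pi}$ of that level.
\end{assump}

\paragraph{The objective function.}
For a binary string $s$, let $D(y,s) = \sum_{s_j = 0} y_j + \sum_{s_j = 1}(1-y_j)$. This function
is affine in $y$ and equals the Hamming distance when $y$ is binary. Let $\pi_1 = \pi$ and
$\pi_0 = 1-\pi$. For a parameter $q \in (0,1]$, put $\varepsilon = q^5$ and
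$\varepsilon' = \varepsilon/(4mW)$. For level $h$, define the following functions; the last column
shows what each bracket reads.
\[
\begin{array}{rcll}
A_1 &=& \br{C_\pi(u^\pi) + D(v^\pi,u^\pi)} + \varepsilon(1-\tau), & u, \pi, s_{h-1}; \\[3pt]
A_2 &=& \br{(m+3)W\,\big(2D(v^\pi,u^\pi) - 1 - 2m\tau\big)}, & u, \pi; \\[3pt]
A_3 &=& \br{\pi_0 C_0(v^0) + \pi_1 C_1(v^1)} + \varepsilon\tau & v, s_{h-1}; \\[3pt]
    & & \quad + \, W \sum_{\beta,j} \big[\pi_\beta - 1 - \varepsilon' + (1+2\varepsilon')\,|u^\beta_j - v^\beta_j|\big]_+, \quad & \\[3pt]
S_1 &=& \br{D(v^{1-\pi}, \hat s_h)}, & s_{h-1}, s_h, s_{h+1}; \\[3pt]
S_2 &=& \br{D(u,v)}, & v; \\[3pt]
S_3 &=& \br{D(\tau,\hat\tau)}, & u, v, \pi, s_{h-1}.
\end{array}
\]
For $h = H$, the string $s_{H+1} = \sigma(s_H)$ is computed from $s_H$. With sums taken over the
switches of level $h$, let
\begin{align*}
E_h &= \max\{A_1, A_2, A_3\} + q^2 S_1 + q^3 S_2 + q^4 S_3, \qquad
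\delta_h = \textstyle\sum_\xi |\xi + \bar\xi - 1|, \\
F_h &= \max\Big\{ E_h,\; 10\Lambda\big(\delta_h - \tfrac12\big) + \textstyle\sum_\xi \xi \Big\} + 10\Lambda\,\delta_h .
\end{align*}
Here $\Lambda \geq \max\{mW, 8m+4\}$ is an integer that, for all $h$ and all $q \in (0,1]$, bounds
on $Q$ the absolute values of $A_i$, $S_i$ and $E_h$, as well as their Lipschitz constants with
respect to each variable. Having chosen $\Lambda$, we fix
\[
q = 1/(100\Lambda).
\]
Each $F_h$ is convex and is $21\Lambda$-Lipschitz in each variable. The objective will be a smooth
approximation of $\sum_h q^h F_h$.

The variables of level $h$ appear in this sum only through
\[
\Phi_h = q^{-1}F_{h-1} + F_h + qF_{h+1}, \qquad F_0 = F_{H+1} = 0.
\]
The function $F_{h-1}$ involves level $h$ only through its term $q^2S_1$, and $F_{h+1}$ only
through $E_{h+1}$. Neither involves the barred variables of level $h$. Therefore,
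\begin{equation} \label{neigh}
\Phi_h - F_h \mbox{ is $(1/50)$-Lipschitz in each variable of level } h.
\end{equation}

\begin{lem} \label{lemslope}
Let $z^0 \in Q$ have level $h$ at a vertex and $s_{h-1}$ defined. Let $\xi$ be a movable switch of
level $h$. If $\xi$ is not public, assume that $s_{h+1}$ is also defined. Let $d$ be the direction
that changes $(\xi,\bar\xi)$ by $(1,-1)$ if $\xi$ prefers $0$, and by $(-1,1)$ if it prefers $1$.
Then $t \mapsto \Phi_h(z^0 + td)$ increases at a rate of at least $q^4/2$ on $[-q^6, q^6]$.
\end{lem}

\begin{proof}
On this segment $\delta_h = 0$, so $F_h = E_h$. At $z^0$,
\[
A_1 = C_\pi(u^\pi) + k_\pi + \varepsilon(1-\tau), \qquad
A_3 = C_\pi(v^\pi) + Wk_\pi + \varepsilon\tau + W\varepsilon'(k_0+k_1),
\]
and $0 \leq W\varepsilon'(k_0+k_1) \leq \varepsilon/2$. Moreover, $A_2 \geq (m+3)W$ if $\tau = 0$
and $k_\pi \geq 1$, while $A_2 < 0$ otherwise. Since $2 \leq C_\beta \leq W$, the largest of the
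three functions is
\[
A_1 \mbox{ if } \tau = 0,\ k_\pi = 0; \qquad A_2 \mbox{ if } \tau = 0,\ k_\pi \geq 1; \qquad
A_3 \mbox{ if } \tau = 1.
\]
Call it $A$. It exceeds the other two by at least $\varepsilon/2 > 2\Lambda q^6$, so it remains the
largest on the whole segment.

The bracket in $A$ reads no movable switch, so it is affine on the segment. The arguments of
$[\cdot]_+$ in $A_3$ are at least $\varepsilon'$ at $z^0$ if $u^\beta_j \neq v^\beta_j$, and at most
$-\varepsilon'$ otherwise. As $\varepsilon' \geq 25q^6$, they keep their signs. Hence $A$ is affine
on the segment. There are four cases.
\begin{itemize}
\item $\xi$ is public. If it belongs to $v^\pi$, then $\tau = 0$ and the rate of $A$ is $1$ or
  $2(m+3)W$. If $\xi = \pi$, then $A = A_3$ and the rate is
  $|C_1(v^1) + Wk_1 - C_0(v^0) - Wk_0| \geq 1$. By~(\ref{neigh}), the rest of $\Phi_h$ varies at a
  rate of at most $3q^2\Lambda + 1/50 < 1/2$.
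\end{itemize}
In the other cases, $\Phi_h - F_h$ is constant on the segment by Assumption~\ref{abr}(a) and~(c).
\begin{itemize}
\item $\xi$ belongs to $v^{1-\pi}$. Then $A$ is constant, $q^2S_1$ has rate $q^2$, and
  $q^3S_2 + q^4S_3$ varies at a rate of at most $2q^3\Lambda = q^2/50$.
\item $\xi$ belongs to $u$. Then $A = A_3$ is non-decreasing, $S_1$ is constant, $q^3S_2$ has rate
  $q^3$, and $q^4S_3$ varies at a rate of at most $q^3/100$.
\item $\xi = \tau$. Then $S_1$ and $S_2$ are constant and $q^4S_3$ has rate $q^4$. If $A$ is $A_1$
  or $A_3$, its rate is $\pm q^5$. If $A = A_2$, then $u \neq v$ and $\tau$ prefers $1$, so the
  rate of $A$ is positive.
\end{itemize}
In every case the total rate is at least $q^4/2$.
\end{proof}

\begin{teo} \label{teosim}
For $h = 1, \ldots, H$, let $f_h$ be a differentiable convex function of the levels $h-1$, $h$ and
$h+1$ such that $|f_h - F_h| \leq q^{16}$ on $Q$. Let $z$ be a B-stationary point of
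$f = \sum_h q^h f_h$ on the feasible set above. Then each entry of $z$ is within $q^{14}$ of $0$ or
$1$, and the state $s_H$ of the rounded point is a sink.
\end{teo}

\begin{proof}
Let $\varphi_h = q^{-1}f_{h-1} + f_h + qf_{h+1}$, with $f_0 = f_{H+1} = 0$. Then
$|\varphi_h - \Phi_h| \leq 2q^{15}$ on $Q$. By convexity, for every $y$ in the box, every direction
$d$ in level $h$ with $\|d\|_\infty = 1$, and $0 < \theta \leq q^6$,
\begin{equation} \label{quot}
q^{-h}\,\nabla f(y)^T d = \nabla\varphi_h(y)^T d \geq
\frac{\Phi_h(y) - \Phi_h(y - \theta d) - 4q^{15}}{\theta}.
\end{equation}
Call a switch \emph{empty}, \emph{single} or \emph{double} if it has zero, one or two positive
variables at $z$, respectively.

\emph{Every non-empty switch has $|\xi + \bar\xi - 1| \leq q^{14}$.}
Take $\theta = q^{14}$ and suppose that $|\xi + \bar\xi - 1| > \theta$ for a switch of level $h$.
Move either of its variables by $\theta$, so that the sum approaches $1$. Then $\delta_h$ decreases
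by $\theta$, and the maximum in $F_h$ increases by at most $\Lambda\theta$. By~(\ref{neigh}),
$\Phi_h$ decreases by at least $8\Lambda\theta$. By~(\ref{quot}), the derivatives of $f$ with
respect to both variables are non-null and have the sign of $\xi + \bar\xi - 1$. By
Proposition~\ref{bstat}, a positive variable cannot have a positive derivative, so
$\xi + \bar\xi \leq 1 + \theta$ for all switches. In particular, no upper bound is active, and
\begin{equation} \label{zero}
\partial_i f(z) = 0 \mbox{ whenever } z_i > 0.
\end{equation}
Therefore a switch with $\xi + \bar\xi < 1 - \theta$ is empty, and both of its derivatives are negative.

\emph{No switch is empty.}
Suppose that level $h$ has an empty switch, so that $\delta_h \geq 1$. Let $d$ change any one
switch of this level by $(1,-1)$. Along $d$, $\delta_h$ is constant and the second argument of the
maximum in $F_h$ is the larger one. So $F_h$ has rate $1$, and (\ref{neigh}) and~(\ref{quot}), with
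$\theta = q^{14}$, give $\nabla f(z)^T d > 0$. By~(\ref{zero}), the level has no double switch.
Hence a block that meets the empty switch is not full. It contains a null variable with a negative
derivative, which contradicts Proposition~\ref{bstat}.

\emph{The sign of the derivative near a vertex.}
Let $z^0$ and $d$ be as in Lemma~\ref{lemslope}, and let $y$ be a point of the box with
$\|y - z^0\|_\infty \leq q^{14}$. The function $\Phi_h$ depends on at most $5\Lambda$ variables and
is $(22\Lambda/q)$-Lipschitz in each of them. So, for $|t| \leq q^6$,
\[
|\Phi_h(y + td) - \Phi_h(z^0 + td)| \leq 110\Lambda^2 q^{13} \leq q^{11}/50.
\]
With $\theta = q^6$, Lemma~\ref{lemslope} shows that the numerator in~(\ref{quot}) is at least
$q^{10}/2 - q^{11}$. Thus
\begin{equation} \label{sign}
\nabla f(y)^T d > 0.
\end{equation}

\emph{No switch is double.}
Since no switch is empty, the limits of $X$ and $Y$ allow at most one double switch in each level.
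If it is $\pi$ or belongs to $u$, then $\bar\tau = 0$. If it belongs to $v$, then $\tau = 0$. So a
double switch is movable at both vertices obtained by rounding the other switches of its level.

We first exclude double public switches for $h = 1, \ldots, H$, in this order, and then all the
other double switches. At each step, the public switches that define the states required by
Lemma~\ref{lemslope} are already known to be single. Suppose that the switch under consideration
is double. Move all of its mass to the variable that represents its preferred value. This gives a
point $y = z - td$ of the box, with $t > 0$. Rounding level $h$ and the required public switches
gives a point $z^0$ to which~(\ref{sign}) applies. By convexity,
$\nabla f(z)^T d \geq \nabla f(y)^T d > 0$, which contradicts~(\ref{zero}).

\emph{The rounded point encodes a sink.}
Now all switches are single, and $z$ is within $q^{14}$ of a point $z^0$ with every level at a
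vertex. Suppose that a movable switch does not have its preferred value. Then $d = e^i - e^j$,
where $z_i > 0$ and $z_j = 0$. By~(\ref{zero}) and~(\ref{sign}), $\partial_j f(z) < 0$. This
contradicts Proposition~\ref{bstat}, because the block of $j$ is not full. So all movable switches
have their preferred values.

If a level had $\tau = 1$, then $u$ and $\pi$ would have their preferred values and $\tau$ would
prefer $0$, which is impossible. Hence $\tau = \hat\tau = 0$ in every level. It follows that
$u = v$, that $C_\pi(v^\pi) < C_{1-\pi}(v^{1-\pi})$, and that $v^{1-\pi} = \hat s_h$. Therefore
$\tilde c_h(s_h) \leq \tilde c_h(\hat s_h)$ for all $h$, and Lemma~\ref{lemdigits} applies.
\end{proof}

\section{Lower bounds} \label{lower}

This section applies Theorem~\ref{teosim} twice. Brackets defined by linear programs lead to an
explicit quadratic (Section~\ref{lowerpls}). Brackets defined by a maximum over all outcomes lead
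to a function that reveals little about $(c,\sigma)$ at each point (Section~\ref{loweroracle}).

\subsection{Two blocks and a quadratic objective} \label{lowerpls}

\begin{teo} \label{teopls}
For each fixed $r \geq 2$, computing a B-stationary point of~(\ref{pcc}) for a strongly convex
quadratic $f$ is PLS-complete. It is PLS-hard even to compute a point within $\ell_\infty$-distance
$1/4$ of a B-stationary point.
\end{teo}

\begin{proof}
\emph{Membership.} Let $x$ minimize $f$ on a face $\B_I$. If $x$ is not B-stationary, some block
contains indices $i \in I$ and $j \notin I$ with $x_i = 0$ and $g_j(x) \neq 0$. Swapping them
decreases $f^*(I)$, and this defines the successor of $I$. Otherwise, $I$ is its own successor. The
values $f^*(I)$ are rationals of polynomial length, so they can be scaled, shifted and rounded to
integer costs with the same order. Strings that encode no face index get a larger cost and a fixed
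face index as successor.

\emph{The brackets.} Let $c$ and $\sigma$ be given by circuits. Take $H = 1$ and let $K$ be a power
of two, of polynomial length, that exceeds all costs. The coefficients of each $\ell_O$ are
integers computed from the bits read by a NAND circuit of polynomial size. So $\ell_O$ is a fixed
linear combination $\sum_k \alpha_k \chi_k y_k$, where $\chi_k$ is the output of a gate and $y_k$
is a switch or the constant $1$.

Introduce a variable in $[0,1]$ for each input and each gate, and a variable in $[-2,2]$ for each
product $\chi_k y_k$. Consider the following linear constraints on such a variable $w$:
\begin{itemize}
\item for an input read directly from a switch $\xi$: $w = \xi$;
\item for the $j$-th bit of the state: $|w - v^0_j| \leq 2\pi$ and $|w - v^1_j| \leq 2(1-\pi)$;
\item for a gate with inputs $w'$, $w''$: $w \geq 1-w'$, $w \geq 1-w''$ and $w \leq 2-w'-w''$;
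\item for the product of a gate $w'$ and $y_k$: $|w| \leq 2w'$ and $|w - y_k| \leq 2(1-w')$.
\end{itemize}
Let $N$ be the number of these variables, and let $V$ be the sum of the violations of the
constraints. Suppose that $z \in Q$ agrees with an outcome $O$. The true values give $V = 0$. For
any values, the error of each variable is at most $V$ plus twice the largest error of the
preceding variables, hence at most $3^N V$. Let $w_k$ be the variable of the $k$-th product, and define
\[
\br{\ell}(z) = \min_w \Big\{ \sum_k \alpha_k w_k + 3^N V \sum_k |\alpha_k| \Big\}.
\]
This function satisfies Assumption~\ref{abr}; item~(c) is vacuous for $H = 1$. A valid $\Lambda$
of polynomial length is obtained by bounding the coefficients in these formulas.

\emph{The quadratic.} The function $F_1$ is formed from brackets and affine functions by maxima
and sums with positive weights. With epigraph variables, it is the value of a linear program of
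polynomial size,
\[
F_1(z) = \min_w \{ \alpha^T w \mid Mw \geq l(z) \},
\]
where $l$ is affine. This program has a solution for every $z$, and its dual feasible set does not
depend on $z$. By Cramer's rule, there is a number $R_0$ of polynomial length such that, for each
$z \in Q$, the norms of $z$, of some primal solution, of its slack vector and of some dual solution
$\eta$ are at most $R_0$. Let $R = 2R_0^2/q^{16}$ and
\[
\tilde f(z,w,y) = \alpha^T w + \frac{R}{2}\|l(z) - Mw + y\|^2 + \frac{1}{2R}\|(z,w,y)\|^2 .
\]
This is a strongly convex quadratic. Put $w$, without bounds, and $y \geq 0$ in the block $G_0$.
Define $f_1(z) = \min_{w,\,y \geq 0} \tilde f(z,w,y)$.

Evaluating $\tilde f$ at the primal solution gives $f_1 \leq F_1 + 3R_0^2/(2R)$ on $Q$. Conversely,
let $\varrho = l(z) - Mw + y$ with $y \geq 0$. Since $M^T\eta = \alpha$ and $\eta \geq 0$,
\[
\alpha^T w = \eta^T(l(z) + y - \varrho) \geq F_1(z) - R_0\|\varrho\|,
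\]
and so $f_1 \geq F_1 - R_0^2/(2R)$. Thus $|f_1 - F_1| \leq q^{16}$ on $Q$.

The function $f_1$ is convex. It is also differentiable, with gradient $\nabla_z \tilde f$ at the
minimizing $(w,y)$, because it is touched from above at each point by a differentiable function.
If $(z,w,y)$ is B-stationary for $\tilde f$, then $(w,y)$ is this minimizer, and so $z$ is
B-stationary for $f_1$. By Theorem~\ref{teosim}, rounding $z$, or any point within distance $1/4$
of it, gives a sink. For $r > 2$, add blocks of two new variables and add their squares to $\tilde f$.
\end{proof}

\begin{rem}
It is observed in \cite{bm} that KKT points of a standard continuous reformulation need not be
B-stationary. Theorem~\ref{teopls} limits what other reformulations can achieve. Unless
$\mathrm{PLS} \subseteq \mathrm{PPAD}$, there is no polynomial-time transformation of these
problems into nonconvex quadratic programs on a box such that every KKT point yields a
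B-stationary point in polynomial time. Indeed, finding such a KKT point belongs to PPAD \cite{fghs}.
\end{rem}

\subsection{The oracle model} \label{loweroracle}

A \emph{query} to a local search instance returns $c(s)$ and $\sigma(s)$ for one string $s$. We
need a standard estimate.

\begin{lem} \label{lempath}
Let $T \geq 1$ and $2^m \geq 6T^2$. There is a distribution of instances with costs in
$\{0, \ldots, T+1\}$ on which any algorithm that makes fewer than $T$ queries finds a sink with
probability at most $1/4$.
\end{lem}

\begin{proof}
Let $s^0 = 0$ and let $s^1, \ldots, s^T$ be uniformly random distinct non-null strings. Put
$c(s^i) = T - i$ and $\sigma(s^i) = s^{\min\{i+1,T\}}$. All other strings have cost $T+1$ and
successor $s^0$. The only sink is $s^T$.

Regard the output as the $T$-th query, and reveal $s^i$ after the $i$-th query. Call the $i$-th
query \emph{lucky} if it is one of $s^i, \ldots, s^T$. Until the first lucky query, the answers are
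determined by the revealed strings. The remaining $s^j$ are then uniformly distributed among the
strings not yet queried or revealed. So the probability of a lucky query is at most
$T^2/(2^m - 2T) \leq 1/4$. A correct output is a lucky query.
\end{proof}

\begin{teo} \label{teooracle}
There is an absolute constant $C$ with the following property. Let $r \geq 2$ and
$\kappa \geq r^C$. There are a feasible set of the form~(\ref{pcc}), with $G_0 = \emptyset$, finite
bounds and $n = O(r^2 \ln\kappa)$, and a family of functions that satisfy Assumption~\ref{acond}
with common constants $\mu$ and $L = \kappa\mu$, such that the following holds. Any randomized
algorithm that finds a B-stationary point with probability at least $1/2$ for each function of the
family makes at least $\kappa^{r/500}$ oracle calls in the worst case.
\end{teo}

\begin{proof}
Let $H = \lfloor r/2 \rfloor$, $K = \lfloor \kappa^{1/80} \rfloor$, $T = K^H - 2$ and
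$m = \lceil 2H\log_2 K \rceil + 3$. We apply Section~\ref{simul} to the instances of
Lemma~\ref{lempath}. If $r$ is odd, we add a block of two variables in $[0,1]$, which enter $f$
only through $\mu/2$ times their squares; we ignore it below.

\emph{The brackets.} Let $D_O(z)$ be the value of $D$ between the switches read by an outcome $O$
and their values in $O$. Let $M = O(m^2K)$ bound all $|\ell_O|$ on $Q$, for all instances. Define
\[
\br{\ell}(z) = \max\Big\{ -M,\; \max_O \big[ \ell_O(z) - 8M D_O(z) \big] \Big\}.
\]
An outcome with $D_O(z) \geq 1/4$ can be omitted from the maximum. An outcome reads at most $8m+4$
switches, and each contributes at least $-\zeta$ to $D_O$. Two different outcomes disagree on a
switch that both read. Therefore,
\begin{equation} \label{apart}
D_O(z) + D_{O'}(z) \geq 0.98 \quad \mbox{for all } z \in Q \mbox{ and } O \neq O'.
\end{equation}
This proves Assumption~\ref{abr}(b). An outcome that disagrees with a binary pointer has
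$D_O \geq 0.99$, which proves~(c). Item~(a) is clear. We can take $\Lambda = O(m^3K)$, the same for
all instances. Since $m = O(r\ln\kappa)$ and $2 \leq r \leq \kappa^{1/C}$, we have $1/q \leq K^2$
if $C$ is large enough.

\emph{Smoothing.} Let $z^h$ denote the variables of level $h$, and let
\[
f_h(z) = \min_{y \in Q} \Big\{ F_h(y) + \frac{\|y - z\|^2}{2q^{20}} \Big\} + \frac{q^{17}}{2}\|z^h\|^2,
\]
where $y$ and $z$ are restricted to the levels $h-1$, $h$ and $h+1$. The first term is a Moreau
envelope, so it is convex and its gradient is $q^{-20}$-Lipschitz. On $Q$, the Euclidean Lipschitz
constant of $F_h$ is at most $21\Lambda\sqrt{3\Lambda} \leq q^{-2}$. Hence, for $z \in Q$, the
minimizer $y$ is within $2q^{18}$ of $z$, and the envelope is within $q^{16}/2$ of $F_h(z)$. The
second term is at most $q^{16}/100$. So Theorem~\ref{teosim} applies to $f = \sum_h q^h f_h$.

\emph{The condition number.} We present the problem in the variables $x^h = q^{h/2}z^h$. This
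scaling preserves B-stationarity. The second terms add up to $q^{17}\|x\|^2/2$, so we take
$\mu = q^{17}$. In the variables $x$, the $h$-th envelope multiplied by $q^h$ has a
$q^{-21}$-Lipschitz gradient. Each level occurs in at most three envelopes. So the upper bound in
Assumption~\ref{acond} holds with the constant $3q^{-21} + \mu \leq q^{-22}$. This is at most
$\kappa\mu$, because $q^{-39} \leq K^{78} \leq \kappa$.

\emph{Simulation of an evaluation.} We return to the variables $z$. Fix $z$ in the box.
By~(\ref{apart}), each bracket has at most one outcome with $D_O(z) < 0.4$. No other outcome
matters at the points of $Q$ within $\ell_\infty$-distance $\zeta$ of $z$. Each $\ell_O$ is
determined by $O(1)$ queries. Since $2q^{18} \leq \zeta/2$, it follows that $O(H)$ queries determine
$f$ and $\nabla f$ at all points of the box within $\ell_\infty$-distance $\zeta/2$ of $z$.

\emph{Simulation of a box solve.} On the box, $|f| \leq q^{-2}$ and $f$ is $q^{H+17}$-strongly
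convex in $z$. After $k$ evaluations, the center of gravity method on $\B_S$ has an error of at most
$2q^{-2}(1 - 1/e)^{k/n}$ \cite[Theorem~2.1]{bubeck}. So $O(nH\ln(1/q))$ evaluations reduce the
error to $q^{H+20}$, and give a point within distance $\sqrt{2q^3} \leq \zeta/2$ of the minimizer.
The function $f$ is known on the corresponding neighborhood of this point. This determines the
minimizer and its value exactly.

\emph{Counting.} Each oracle call is therefore simulated by $O(nH^2\ln(1/q))$ queries, which is at
most $\sqrt{K}/2$ if $C$ is large enough. For such $C$ we also have $K \geq \kappa^{1/81}$, and
thus $\kappa^{r/500} \leq K^{r/6} \leq K^{H-1/2}$. An algorithm that makes fewer than
$\kappa^{r/500}$ calls is then simulated by fewer than $K^H/2 \leq T$ queries. By
Theorem~\ref{teosim}, a B-stationary point gives a sink with no further query. By
Lemma~\ref{lempath}, the algorithm succeeds with average probability at most $1/4$.
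\end{proof}

\begin{rem}
\begin{enumerate}
\item For $r = 2$ we have $n = O(\ln\kappa)$, so the bound is $2^{\Omega(n)}$. With the same
  oracle, $n^2$ calls suffice for $r = 1$ (Theorem~\ref{teoone}).
\item If a face contains a B-stationary point of a strongly convex function, one box solve finds
  it and one evaluation verifies it. So the bound also applies, up to a constant factor, to the
  total number of evaluations made and faces visited before a method first enters such a face. In
  this form it covers methods that converge only in the limit, such as the one of \cite{bm}.
\end{enumerate}
\end{rem}

\section{Conclusions} \label{concl}

For a convex objective function, the cost of B-stationarity in~(\ref{pcc}) is governed by the
number of constrained blocks and by the condition number. One block is easy for any conditioning.
Two blocks can simulate every local search problem. For $r \geq 2$ and $\kappa \geq r^C$, the oracle
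complexity over problems with $n \leq \kappa$ is $\kappa^{\Theta(r)}$. Single swaps, combined with
the freezing of blocks, attain this order in the exponent.

The results concern exact B-stationary points, or the faces that contain them. They do not exclude
bounds that are polynomial in the reciprocal of a stationarity tolerance. The quadratics of
Theorem~\ref{teopls} are very ill conditioned. By Theorem~\ref{teoupper}, polynomially bounded
condition numbers would not suffice there, unless all of PLS is solvable in polynomial time.

Three questions remain open. The first is the best constant in the exponent of $\kappa$, which we
did not try to optimize. The second is whether the factor $n^{r}$ in Theorem~\ref{teoupper} is
necessary when $\kappa$ is bounded. The third is whether Theorem~\ref{teopls} holds with
$G_0 = \emptyset$ and only non-negativity bounds.

\end{document}
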